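# A Sharp Threshold for the Zero-Capital Ruin Probability under Line-by-Line Dynamic Reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer runs several independent compound Poisson lines with finite mean claims and reinsures each line dynamically. Premiums follow the expected value principle, with loading $\eta>0$ for the insurer and $\theta>\eta$ for the reinsurers. Masoumifard and Zokaei found numerically that separate contracts give a lower ruin probability than a common one. We ask how low this probability can be at zero initial capital. For $k$ excess-of-loss (XL) lines and $l$ proportional lines, we determine exactly when its infimum over all claim distributions and intensities is zero. With XL lines only, the condition is $k\ge(1+\theta)/(1+\eta)$, and below this threshold an explicit formula gives the infimum within a factor of two. For suitable loadings we also construct two-line portfolios whose zero-capital survival probability is arbitrarily close to one under two XL contracts, but arbitrarily close to zero under every dynamic strategy using one common XL or one common proportional contract.

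**Keywords:** Cramér–Lundberg process; Optimal reinsurance; Multiple business lines; Distribution-free bound; Separation of scales.

## 1 Introduction

Reinsurance is bought to lower the probability of ruin, and it is natural to ask how far it can do so. Without reinsurance, a Cramér–Lundberg insurer with no initial capital is ruined with probability $1/(1+\eta)$, whatever the claim distribution (Asmussen and Albrecher, 2010).

Schmidli (2001) minimized the ruin probability over dynamic proportional contracts, and Hipp and Vogt (2003) over dynamic XL contracts. Further non-proportional contracts are treated by Hipp and Taksar (2010) and Gromov (2011), and the theory is presented in Schmidli (2008) and Azcue and Muler (2014). Masoumifard and Zokaei (2020) gave each business line its own contract. They characterized the optimal survival function by a Hamilton–Jacobi–Bellman (HJB) equation, and their examples show several contracts outperforming one, and XL outperforming proportional reinsurance. Liang, Liang and Young (2020) treated general retained loss functions and proved convergence to the diffusion approximation. More recently, Boonen and Dela Vega (2025) studied reinsurance and dividends for two lines in a diffusion model. These works take the claim distributions as given. We know of no earlier result on the best ruin probability attainable over all claim distributions, or on its dependence on the number of contracts.

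In this paper we study that question in the model of Masoumifard and Zokaei, with loadings $0<\eta<\theta$ and zero initial capital. Suppose that $k$ lines carry XL contracts and $l$ lines carry proportional contracts, and put $\rho=1-k/(1+\theta)$. We prove that the infimum of the ruin probability over all such portfolios is zero if and only if

$$
\rho\le 0\qquad\text{or}\qquad 1+\eta\le\frac{\eta}{\rho}\Big(1+\frac1{\theta\rho}\Big)^{l}.
$$

Otherwise an explicit positive lower bound holds for every portfolio and every strategy. A single XL or proportional contract never satisfies the condition, whereas two XL contracts satisfy it whenever $\theta\le 1+2\eta$.

Section 2 describes the model. Section 3 contains the results, Section 4 gives examples and Section 5 discusses what remains open. The lemmas are proved in the Appendix.

## 2 Model formulation

A *portfolio* consists of $n$ independent compound Poisson lines. Line $i$ has intensity $\beta_i>0$ and claims distributed as $U^{(i)}>0$, with $m_i=\beta_iEU^{(i)}<\infty$. We choose the unit of time so that $\sum_i m_i=1$. The premium rate is then $p=1+\eta$.

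Each line is assigned one of the following families of retained loss functions:

1. proportional: $R(\alpha)=b\alpha$, with $0\le b\le1$;
2. XL: $R(\alpha)=\alpha\wedge M$, with $0\le M\le\infty$;
3. limited XL (LXL): $R(\alpha)=\alpha\wedge M+(\alpha-M-L)^+$, with $0\le M,L\le\infty$.

For a vector of contracts $R=(R_1,\dots,R_n)$, write

$$
\langle f(U,R)\rangle=\sum_i\beta_i\,E f\big(U^{(i)},R_i(U^{(i)})\big).
$$

The reinsurers' loading is $\theta$, and **we assume $0<\eta<\theta$ throughout**. The net premium rate is

$$
p_R=p-(1+\theta)\langle U-R\rangle .
$$

A strategy $\mathbf R=(R_t)_{t\ge0}$ is a predictable choice of contracts, in any filtration with respect to which the claim processes are compound Poisson. The surplus $X_t$ moves at rate $p_{R_t}$ and falls by the retained part of each claim. Its generator is

$$
\mathcal L_Rw(y)=p_Rw'(y)+\langle w(y-R)-w(y)\rangle .
$$

As in Masoumifard and Zokaei (2020), the net profit condition $p_{R_t}>\langle R_t\rangle$ is not imposed at every instant. Our lower bounds allow $p_R$ to have either sign, and the strategies we construct have $p_R>0$.

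Let $\tau=\inf\{t:X_t<0\}$ and $\delta(x)=\sup_{\mathbf R}P(\tau=\infty\mid X_0=x)$. For $k+l\ge1$, our object is

$$
\Psi_{k,l}=\inf\big\{1-\delta(0):\ \text{portfolios with $k$ XL lines and $l$ proportional lines}\big\}.
$$

Zero is the only capital for which this question is meaningful. At a fixed $x>0$, shrinking all claims makes the ruin probability arbitrarily small even without reinsurance.

## 3 Main results

Put

$$
q=\frac1{1+\theta},\qquad \rho=1-kq,\qquad \Gamma(t)=\frac\eta t\Big(1+\frac1{\theta t}\Big)^l\quad(t>0).
$$

The *critical premium* is $p^*=\Gamma(\rho)$ if $\rho>0$, and $p^*=\infty$ otherwise.

### 3.1 Lower bounds

For $x\ge0$ let

$$
g_i(x)=\beta_iP(U^{(i)}>x),\qquad r_i(x)=\int_x^\infty g_i,\qquad g=\sum_i g_i,\qquad S=\eta+\sum_i r_i .
$$

The function $S$ decreases from $p$ to $\eta$. For a vector of contracts define

$$
G_R(x)=\langle 1_{\{R>x\}}\rangle,\qquad
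c_R(x)=p_R-\langle R\wedge x\rangle=\eta+\langle (R-x)^+\rangle-\theta\langle U-R\rangle. \tag{3.1}
$$

At surplus $x$, $G_R(x)$ is the rate of ruinous claims, and $c_R(x)$ is the drift when no claim can take more than the whole surplus. Line $i$ contributes at most $r_i(x)$ to the last expression in (3.1), so $c_R\le S$. Moreover,

$$
c_R(y)\le c_R(x)+(x-y)G_R(y),\qquad 0\le y\le x. \tag{3.2}
$$

The smallest risk per unit of progress, and its integral, are

$$
h(x)=\inf\Big\{\frac{G_R(x)}{c_R(x)}:\ c_R(x)>0\Big\},\qquad \Lambda=\int_0^\infty h(x)\,dx .
$$

Taking no reinsurance shows that $h\le g/S$. Three lemmas are needed. The first holds for any families of contracts.

**Lemma 3.1.** *Let $\gamma=\min\{\theta/(\theta+4),1/9\}$. The function $h$ is Borel, and*

$$
\text{(i)}\ \ \delta(0)\le\frac1{2-e^{-\Lambda}},\qquad
\text{(ii)}\ \ \delta(0)\le\exp\Big(-\int_0^\infty\frac{h(x)\,dx}{1+2xh(x)}\Big),\qquad
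\text{(iii)}\ \ \delta(0)\le e^{-\gamma\Lambda}.
$$

In the next two lemmas the portfolio consists of a set $\mathcal X$ of $k$ XL lines and a set $\mathcal P$ of $l$ proportional lines. For $j\in\mathcal P$ put

$$
b_j(u)=\Big(1-\frac{S(u)}{\theta m_j+r_j(u)}\Big)^+,\qquad \omega_j=\sup_{u>0}\frac{ug_j(u)}{m_j}\le1 .
$$

Let $\omega=\sum_{j\in\mathcal P}\omega_j\le l$, and define

$$
I_{\mathcal X}=\sum_{i\in\mathcal X}\int_0^\infty\frac{g_i}{S}\,1_{\{r_i>qS\}},\qquad
I_{\mathcal P}=\sum_{j\in\mathcal P}\int_0^\infty\frac{g_j}{S}\,b_j,\qquad I=I_{\mathcal X}+I_{\mathcal P}.
$$

**Lemma 3.2.** $\Lambda\ge\dfrac{\theta}{\theta+\omega}\,I$.

**Lemma 3.3.** *Let $\rho>0$.*

*(i) If $0<t<\rho$ and $\Gamma(t)<p$, then $I\ge(\rho-t)\min\{1,\log(p/\Gamma(t))\}$.*

*(ii) If $l=0$ and $p>p^*$, then $I\ge(\rho+q)\log(p/p^*)$.*

*(iii) In all cases, $I\ge\rho\log(p/\eta)-kq-l\log(1+1/\theta)$. For $k=0$ the right side equals $\log(p/p^*)$.*

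### 3.2 Extremal portfolios

Claims much smaller than the surplus act as a steady expense. Claims much larger than the surplus are too rare to arrive soon, so their premium is available to spend. Only the claims in between need cover. The following construction exploits this.

An *arrangement* is a finite list of classes $j=1,\dots,J$. Class $j$ has a mass $a_j>0$ and belongs to a line $i_j$. The masses sum to one and every line receives a class. For $K\ge2$, the arrangement defines a portfolio in which class $j$ independently produces exponential claims of mean $K^j$ at rate $a_jK^{-j}$. Thus $m_i$ is the total mass on line $i$.

Let $S_j=\eta+a_j+\dots+a_J$ and $S_{J+1}=\eta$. Let $s_j$ be the total mass of the classes $j'\ge j$ on line $i_j$. Set

$$
d_j=\begin{cases}
S_j-(1+\theta)s_j&\text{if line } i_j\text{ is XL},\\
S_j-s_j-\theta m_{i_j}&\text{if line } i_j\text{ is proportional},\\
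S_j-(1+\theta)a_j&\text{if line } i_j\text{ is LXL}.
\end{cases}
$$

Class $j$ is *coverable* if $d_j>0$. The *value* of the arrangement is the product of $S_{j+1}/S_j$ over the classes that are not coverable.

**Lemma 3.4.** *For every arrangement, $\liminf_{K\to\infty}\delta(0)$ is at least its value. This bound is achieved by deterministic schedules with finitely many changes of contract.*

**Lemma 3.5.** *(i) If there are $k$ XL lines and $l$ proportional lines with $p\le p^*$, or if some line is LXL, then the supremum of the values of all arrangements is $1$.*

*(ii) If there are $k\ge1$ XL lines and $l$ proportional lines with $p\ge p^*$, then this supremum is at least $(p^*/p)^{\rho+q}$.*

### 3.3 Characterization

**Theorem 3.1.** *We have $\Psi_{k,l}=0$ if and only if $p\le p^*$. If $p>p^*$, then*

$$
\Psi_{k,l}\ge\frac{1-e^{-\Lambda_0}}{2-e^{-\Lambda_0}},\qquad
\Lambda_0=\frac{\theta}{\theta+l}\,\sup_{0<t<\rho}(\rho-t)\min\Big\{1,\log\frac p{\Gamma(t)}\Big\}>0 .
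$$

*In particular,*

$$
\Psi_{k,0}=0\iff k\ge\frac{1+\theta}{1+\eta},\qquad\quad
\Psi_{0,l}=0\iff l\ge\frac{\log(1+1/\eta)}{\log(1+1/\theta)} .
$$

*If at least one line is LXL, the corresponding infimum is zero for all $0<\eta<\theta$.*

**Proof.** If $p\le p^*$, or if some line is LXL, Lemmas 3.4 and 3.5(i) show that the infimum is zero.

If $p>p^*$, then $\rho>0$, and by continuity $\Gamma(t)<p$ for $t$ slightly below $\rho$. Hence $\Lambda_0>0$. Lemmas 3.2 and 3.3(i) give $\Lambda\ge\Lambda_0$ for every portfolio, and Lemma 3.1(i) gives the bound. The two special cases are rearrangements of $p\le p^*$. $\square$

For XL lines the two sides also match quantitatively.

**Theorem 3.2.** *Let $1\le k<(1+\theta)/(1+\eta)$, and put*

$$
V_k=\left(\frac{\eta(1+\theta)}{(1+\eta)(1+\theta-k)}\right)^{\frac{2+\theta-k}{1+\theta}} .
$$

*Then*

$$
\max\Big\{\frac{1-V_k}{2-V_k},\ 1-V_k^{\gamma}\Big\}\le\Psi_{k,0}\le1-V_k .
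$$

*Thus $\Psi_{k,0}/(1-V_k)$ always lies in $[1/2,1]$. For fixed $k$ and $\theta$, it tends to $1$ as $\eta$ approaches the threshold, and also as $\eta\to0$.*

**Proof.** Here $V_k=(p^*/p)^{\rho+q}$, so the upper bound follows from Lemmas 3.4 and 3.5(ii). Since $\omega=0$, Lemmas 3.2 and 3.3(ii) give $e^{-\Lambda}\le V_k$. Parts (i) and (iii) of Lemma 3.1 now give the lower bounds. In the two limits, $V_k\to1$ and $V_k\to0$ respectively. $\square$

When the insurer's loading is small, only the number of XL lines matters.

**Corollary 3.1.** *Fix $\theta$, $k$ and $l$. If $k\ge1+\theta$, then $\Psi_{k,l}=0$ for all $\eta\in(0,\theta)$. If $k<1+\theta$, there are $C,c>0$, depending only on $\theta,k,l$, such that $\Psi_{k,l}\ge1-C\eta^{c}$.*

**Proof.** In the first case $p^*=\infty$. In the second, combine Lemmas 3.1(iii), 3.2 and 3.3(iii), which give $c=\gamma\rho\theta/(\theta+l)$. $\square$

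### 3.4 Several contracts against one

Merging all lines of a portfolio gives a one-line portfolio. Let $\bar\delta_{XL}$ and $\bar\delta_P$ be its optimal survival functions under XL and proportional reinsurance. These are the optimal values when one common contract must serve all lines.

**Theorem 3.3.** *Suppose that $p\le p^*$ and let $\varepsilon>0$. There is a portfolio with $k$ XL lines and $l$ proportional lines, whose claim distributions are finite mixtures of exponentials, such that*

$$
\delta(0)\ge1-\varepsilon,\qquad \max\{\bar\delta_{XL}(0),\bar\delta_P(0)\}\le\frac{\eta(1+\theta)}{\theta(1+\eta)}+\varepsilon .
$$

*In particular, for two XL lines and fixed $\theta\le1$, the gain from separate contracts can be made arbitrarily close to one by taking $\eta$ small.*

**Proof.** By Lemma 3.5(i), choose an arrangement of value greater than $1-\varepsilon$. Split each class into consecutive classes on the same line, each of mass at most $\alpha$. Each piece has the same $S_j-s_j$ and $m_{i_j}$ as the original class, and no larger $s_j$. Hence the pieces of a coverable class are coverable. The factors $S_{j+1}/S_j$ of the pieces of any other class telescope. So the value does not decrease, and Lemma 3.4 gives $\delta(0)\ge1-\varepsilon$ for large $K$.

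Put $t_j=x/K^j$. The intervals $(t_j/2,t_j)$ are disjoint, so

$$
xg(x)=\sum_ja_jt_je^{-t_j}\le2\alpha\sum_j\int_{t_j/2}^{t_j}e^{-t}\,dt\le2\alpha .
$$

The merged portfolio therefore has $xh(x)\le2\alpha/\eta$ and $\omega\le2\alpha$. It also has $I\ge\log(1/V_1)$, where $V_1=\eta(1+\theta)/(\theta(1+\eta))$. This follows from Lemma 3.3(ii) in the XL case and from Lemma 3.3(iii) in the proportional case. By Lemmas 3.1(ii) and 3.2, both merged survival probabilities at zero are at most

$$
V_1^{\frac{\theta}{\theta+2\alpha}\cdot\frac{\eta}{\eta+4\alpha}} .
$$

For small $\alpha$ this is at most $V_1+\varepsilon$, uniformly in $K\ge2$. Finally, $k=2$ and $\theta\le1$ give $p^*=\infty$, and $V_1\to0$ as $\eta\to0$. $\square$

## 4 Examples

**Example 4.1.** Take $\eta=3$ and $\theta=3.5$, the loadings in Example 4.1 of Masoumifard and Zokaei (2020). Without reinsurance the zero-capital ruin probability is $1/4$. Since $V_1=27/28$, Theorem 3.2 gives

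$$
\frac1{29}\le\Psi_{1,0}\le\frac1{28}.
$$

For one proportional contract, Lemmas 3.2 and 3.3(iii) give $\Lambda\ge\frac79\log\frac{28}{27}$, so $\Psi_{0,1}>0.027$.

Two lines remove these barriers. Let $m_1=m_2=1/2$, with exponential claims of means $1$ and $K$. Cede line 1 completely until time $t_0=\frac45\log K$, and cede line 2 completely afterwards. Both families allow this, and the net premium is always $7/4$.

A claim of line 2 arrives before $t_0$ with probability at most $t_0/(2K)$. Otherwise the surplus at $t_0$ is $x=\frac75\log K$, and the classical formula for exponential claims gives the subsequent ruin probability $\frac27e^{-5x/7}$. Hence

$$
1-\delta(0)\le\frac1K\Big(\frac25\log K+\frac27\Big).
$$

For $K=1000$ this is below $0.0031$, less than a tenth of what one XL contract can achieve on any portfolio.

**Example 4.2.** Consider three lines, each XL or proportional, with $\eta=0.1$ and $\theta=1.5$, so that $p=1.1$.

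| $(k,l)$ | $(0,3)$ | $(1,2)$ | $(2,1)$ | $(3,0)$ |
|---|---|---|---|---|
| $p^*$ (rounded) | $0.463$ | $0.743$ | $2.167$ | $\infty$ |

The infimum of the zero-capital ruin probability is zero exactly when at least two lines use XL.

**Example 4.3.** Let $\eta=0.01$ and $\theta=1$, so that $V_1=2/101$. By Theorem 3.3, some two-line portfolio has zero-capital survival probability above $0.99$ with two XL contracts, and below $0.02$ with the best common XL or common proportional strategy.

## 5 Discussion

The advantage of separate contracts observed by Masoumifard and Zokaei can be almost the whole probability of survival, even when every line is reinsured at the same loading. One XL contract cannot cover the currently dangerous claims without also paying for all larger ones. When the claim sizes are interleaved among $k$ lines, only about a fraction $1/k$ of that extra cover has to be bought. A proportional contract must pay for the smaller claims of its line as well, while an LXL contract can avoid both costs.

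The lower bounds hold for all portfolios with finite mean claims. The extremal portfolios have widely separated claim sizes, so they describe the largest possible benefit rather than a typical one. The exact value of $\Psi_{k,l}$ below the threshold remains open. For $l=0$ it is determined here within a factor of two. For $l\ge1$ the threshold is exact, but we do not claim that the explicit lower bound has the right order.

## Appendix

**Proof of Lemma 3.1.** We use the standard supermartingale verification argument (Schmidli, 2008; Azcue and Muler, 2014), with a different test function for each target level. Fix a strategy and start from $X_0=0$. For $x>0$, let $\sigma_x$ be the hitting time of $x$, and put $\pi(x)=P(\sigma_x<\tau)$.

*Step 1: a surviving path reaches every level.* This is analogous to Lemma 2.9 of Schmidli (2008). Put $\kappa=\theta-\eta$ and $\beta=\sum_i\beta_i$. Choose $A>0$ with $(1+\theta)\langle(U-A)^+\rangle\le\kappa/2$. With $t=\langle R\wedge A\rangle$, we have

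$$
p_R=(1+\theta)\langle R\rangle-\kappa\le(1+\theta)t-\kappa/2,\qquad \langle(R\wedge A)^2\rangle\ge t^2/\beta .
$$

Let $f(y)=\exp(-\lambda\max\{y,-A\})$ with $\lambda=2\beta\theta^2/\kappa$. For $y\ge0$,

$$
\frac{\mathcal L_Rf(y)}{f(y)}\ge-\lambda p_R+\langle e^{\lambda(R\wedge A)}-1\rangle
\ge\lambda\Big(\frac\kappa2-\theta t+\frac{\lambda t^2}{2\beta}\Big)\ge\frac{\lambda\kappa}4 .
$$

Since $f$ is bounded, Dynkin's formula gives $E(\tau\wedge\sigma_x)<\infty$. Hence $P(\tau=\infty)\le\pi(x)$ for every $x$. We may assume $P(\tau=\infty)>0$. Then $\phi=-\log\pi$ is finite, nonnegative and nondecreasing, and

$$
-\log P(\tau=\infty)\ge\int_0^\infty\phi'(x)\,dx. \tag{A.1}
$$

*Step 2: a local bound.* Let $w$ be positive and $C^1$ on $[0,x]$, and zero on $(-\infty,0)$. Suppose that $\mathcal L_Rw\le0$ on $[0,x]$ for all $R$. Then $w(X_{t\wedge\tau\wedge\sigma_x})$ is a bounded nonnegative supermartingale. The surplus has no upward jumps, so optional stopping from $\sigma_y$ gives $w(x)\pi(x)\le w(y)\pi(y)$ for $0<y<x$. Therefore, if $\phi$ is differentiable at $x$,

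$$
\phi'(x)\ge w'(x)/w(x). \tag{A.2}
$$

*Step 3: proof of (ii).* Let $h(x)>0$ and $0\le y\le x$. For every $R$ we have $c_R(x)\le G_R(x)/h(x)\le G_R(y)/h(x)$. Together with (3.2), this gives

$$
y+\frac1{h(y)}\le x+\frac1{h(x)}. \tag{A.3}
$$

So $x+1/h(x)$ is nondecreasing with values in $(0,\infty]$, and $h$ is Borel.

Put $a=\sup_{y\le x}1/h(y)$ and $w(y)=a+y$ on $[0,x]$. Then $\mathcal L_Rw(y)=c_R(y)-aG_R(y)\le0$, so (A.2) gives

$$
\phi'(x)\ge\frac1{x+a}. \tag{A.4}
$$

By (A.3), $a\le x+1/h(x)$. Hence $\phi'\ge h/(1+2xh)$ almost everywhere, and (A.1) proves (ii).

*Step 4: proof of (i).* Let $v(x)=\exp(-\int_0^xh)$ and $\zeta=hv$, so that $\zeta=-v'$ almost everywhere. Suppose $h(x)>0$, and put $z=x+1/h(x)$. By (A.3), $h(y)\ge1/(z-y)$ on $[0,x]$. Integrating gives $v(y)\ge v(x)(z-y)/(z-x)$. Thus

$$
h(y)\ge\zeta(y)\ge\frac{v(x)}{z-x}=\zeta(x),\qquad 0\le y\le x .
$$

It follows that $a\le1/\zeta(x)$ and $x\zeta(x)\le1-v(x)$. By (A.4), almost everywhere,

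$$
\phi'\ge\frac{\zeta}{1+x\zeta}\ge\frac{\zeta}{2-v}=\big(\log(2-v)\big)' .
$$

This is trivial where $h=0$. Now (A.1) proves (i).

*Step 5: proof of (iii).* Put $\theta_0=\min\{\theta,1/2\}$ and

$$
B(x)=\frac1x\int_0^xug(u)\,du=\frac{\langle(U\wedge x)^2\rangle}{2x},\qquad D=\{x>0:\theta_0B(x)>S(x)\}.
$$

For $x\in D$, take $w(y)=5x/4+y-y^2/(4x)$ on $[0,x]$, so that $1/2\le w'\le1$. Considering $R\le y$ and $R>y$ separately gives

$$
w(y-R)-w(y)\le-w'(y)\Big(R\wedge x+\frac{(R\wedge x)^2}{4x}\Big).
$$

Also $2x(U-R)\ge(U\wedge x)^2-(R\wedge x)^2$. By (3.1),

$$
\frac{\mathcal L_Rw(y)}{w'(y)}\le S(x)-\theta\langle U-R\rangle-\frac{\langle(R\wedge x)^2\rangle}{4x}\le S(x)-\theta_0B(x)<0 .
$$

So (A.2) gives $\phi'\ge1/(4x)$ almost everywhere on $D$.

Since $S(x)+B(x)=x^{-1}\int_0^xS$, the function $\chi=\log(1+B/S)$ tends to zero at $0$ and at $\infty$, and

$$
\chi'=\frac gS-\frac{B}{x(S+B)}\ge\frac gS-\frac1x .
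$$

As $D=\{\chi>\log(1+1/\theta_0)\}$, we have $\int_D\chi'=0$. Therefore

$$
\int_Dh\le\int_D\frac gS\le\int_D\frac{dx}x\le4\int_D\phi' .
$$

Outside $D$, monotonicity of $g$ gives $xh\le xg/S\le2B/S\le2/\theta_0$. There Step 3 yields $h\le(1+4/\theta_0)\phi'$. Altogether $\Lambda\le(1+4/\theta_0)\int_0^\infty\phi'$, and (A.1) proves (iii). $\square$

**Proof of Lemma 3.2.** Fix $x>0$ and a vector $R$. Let $G_{R,i}(x)$ be the contribution of line $i$ to $G_R(x)$.

For $i\in\mathcal X$, put $h_i=(g_i/S)1_{\{r_i>qS\}}$. Suppose $r_i(x)>qS(x)$. If the retention satisfies $M_i\le x$, then (3.1) gives $c_R(x)\le S(x)-(1+\theta)r_i(x)<0$. If $M_i>x$, then $G_{R,i}(x)=g_i(x)$ and $c_R(x)\le S(x)$. So in every case

$$
h_i(x)c_R(x)\le G_{R,i}(x). \tag{A.5}
$$

For $j\in\mathcal P$, the function $b_j=(\theta m_j-(S-r_j))^+/(\theta m_j+r_j)$ is Lipschitz, nondecreasing and smaller than one. If it vanishes identically, put $h_j=0$. Otherwise $u\mapsto ub_j(u)$ is an increasing bijection from $\{u>0:b_j(u)>0\}$ onto $(0,\infty)$. Define $u$ by $x=ub_j(u)$, and put $h_j(x)=g_j(u)/S(u)$.

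Let $b$ be the proportion retained on line $j$. If $b\le b_j(u)$, then (3.1) and $(bU-u)^+\le b(U-u)^+$ give

$$
c_R(u)\le S(u)-(1-b)\big(\theta m_j+r_j(u)\big)\le0 .
$$

If $b>b_j(u)$, then $G_{R,j}(x)=g_j(x/b)\ge g_j(u)$. In both cases $h_j(x)c_R(u)\le G_{R,j}(x)$. Moreover,

$$
h_j(x)(u-x)=\frac{ug_j(u)}{\theta m_j+r_j(u)}\le\frac{\omega_j}\theta .
$$

Applying (3.2) between $x$ and $u$, we obtain

$$
h_j(x)c_R(x)\le G_{R,j}(x)+\frac{\omega_j}{\theta}G_R(x). \tag{A.6}
$$

Summing (A.5) and (A.6) over all lines shows that $(1+\omega/\theta)h\ge\sum_{i=1}^n h_i$. Finally, $(ub_j(u))'\ge b_j(u)$, so a change of variables gives $\int h_j\ge\int g_jb_j/S$ for $j\in\mathcal P$. Integration completes the proof. $\square$

**Proof of Lemma 3.3.** For $i\in\mathcal X$, put $y_i=r_i/S$. Then $y_i(\infty)=0$ and $g_i/S=-y_i'+y_ig/S$ almost everywhere. Hence, for $x\ge0$,

$$
\int_x^\infty\frac{g_i}S1_{\{y_i>q\}}=(y_i(x)-q)^++\int_x^\infty y_i1_{\{y_i>q\}}\frac gS. \tag{A.7}
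$$

(i) There is nothing to prove if $I_{\mathcal X}\ge\rho-t$, so assume that $t'=\rho-I_{\mathcal X}>t$. By (A.7), $\sum_{i\in\mathcal X}y_i\le kq+I_{\mathcal X}$ everywhere. Therefore

$$
Q:=\eta+\sum_{j\in\mathcal P}r_j=S\Big(1-\sum_{i\in\mathcal X}y_i\Big)\ge t'S .
$$

For $j\in\mathcal P$, write $\{Q>t\theta m_j\}=[0,x_j)$ with $0\le x_j\le\infty$. On this interval $Q\ge t\theta m_j+r_j-r_j(x_j)$, so

$$
\int_0^{x_j}\frac{g_j}Q\le\log\Big(1+\frac1{\theta t}\Big).
$$

On $[x_j,\infty)$,

$$
\frac{b_j}S\ge\frac1S-\frac1{\theta m_j}\ge\frac{t'-t}Q .
$$

Summing over $j$ gives

$$
\log\frac{tp}\eta\le\log\frac{Q(0)}\eta=\sum_{j\in\mathcal P}\int_0^\infty\frac{g_j}Q\le l\log\Big(1+\frac1{\theta t}\Big)+\frac{I_{\mathcal P}}{t'-t}.
$$

Thus $I_{\mathcal P}\ge(\rho-t-I_{\mathcal X})\log(p/\Gamma(t))$. Adding $I_{\mathcal X}$ proves (i).

(ii) When $l=0$, we have $\sum_i(y_i-q)=\rho-\eta/S$. This is positive where $S>p^*=\eta/\rho$. There some $y_i$ exceeds $q$, and so

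$$
\sum_iy_i1_{\{y_i>q\}}\ge q+\sum_i(y_i-q)^+\ge q+\rho-\frac\eta S .
$$

Summing (A.7) at $x=0$ gives

$$
I\ge\rho-\frac\eta p+\int_{p^*}^p\Big(q+\rho-\frac\eta s\Big)\frac{ds}s=(\rho+q)\log\frac p{p^*}.
$$

(iii) For $i\in\mathcal X$, the computation behind (A.7) also gives

$$
\int_0^\infty\frac{g_i}S1_{\{y_i\le q\}}=y_i(0)\wedge q+\int_0^\infty y_i1_{\{y_i\le q\}}\frac gS\le q+q\log\frac p\eta .
$$

For $j\in\mathcal P$,

$$
\int_0^\infty\frac{g_j}S(1-b_j)\le\int_0^\infty\frac{g_j}{\theta m_j+r_j}=\log\Big(1+\frac1\theta\Big).
$$

Subtract these bounds from $\int_0^\infty g/S=\log(p/\eta)$. $\square$

**Proof of Lemma 3.4.** We use two classical consequences of the Pollaczek–Khinchine formula (Asmussen and Albrecher, 2010, Chapter IV). Let $Y$ be a Cramér–Lundberg process started at zero, with premium rate $c$ and $EY_1=d>0$. Then

$$
P\big(\inf_tY_t\ge0\big)=\frac dc,\qquad E\big(-\inf_tY_t\big)=\frac{\operatorname{Var}Y_1}{2d}. \tag{A.8}
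$$

Put $T_j=K^{j+1/2}$ for $0\le j\le J$. Stage $j$ is the time interval $(T_{j-1},T_j]$, and stage $J+1$ is $(T_J,\infty)$. If class $j$ is coverable, reinsure only line $i_j$ during stage $j$, using

- $M=T_{j-1}$ for an XL line;
- $b=0$ for a proportional line;
- $M=T_{j-1}$ and $L=T_j$ for an LXL line.

At all other times buy no reinsurance. Fix $\varepsilon\in(0,\eta)$ smaller than every positive $d_j$.

With probability $1-O(K^{-1/2})$, no claim occurs before $T_0$, and for each $j$ no claim of a class above $j$ occurs in stage $j$. We describe the increments of the surplus in each stage with those claims omitted.

*Coverable class $j$.* The increments form a Cramér–Lundberg process $Y^j$, whose mean per unit time is

$$
\eta-\theta\cdot(\text{total ceded mass})+(\text{retained mass of the classes above }j).
$$

The ceded fraction of a class $j'$ on line $i_j$ is $e^{-M/K^{j'}}$ for XL, $1$ for proportional, and $e^{-M/K^{j'}}-e^{-(M+L)/K^{j'}}$ for LXL. These tend to $1_{\{j'\ge j\}}$, $1$ and $1_{\{j'=j\}}$ respectively. So the mean tends to $d_j>\varepsilon$. In particular, the net premium is positive for large $K$.

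The classes below $j$ contribute variance $O(K^{j-1})$ per unit time. A retained claim of class $j$ is at most $T_{j-1}+(U-T_j)^+$. Its class therefore contributes $O(K^{j-1}+K^je^{-\sqrt K})=O(K^{j-1})$.

*Non-coverable class $j$.* Write the increments as $Y^j+Z^j$, where $Z^j$ has premium rate $S_j-\varepsilon$ and pays the claims of class $j$. Then $Y^j$ has mean $\varepsilon$ and variance $O(K^{j-1})$ per unit time. By (A.8), $Z^j$ stays nonnegative throughout its stage with probability at least $1-a_j/(S_j-\varepsilon)$. These events are independent for different $j$.

*Final stage.* The increments $Y^{J+1}$ have mean $\eta$ and variance $O(K^J)$ per unit time.

By (A.8) and Markov's inequality, each $Y^j$ stays above $-\varepsilon T_{j-1}/2$ with probability $1-O(K^{-1/2})$. By Chebyshev's inequality, for $j\le J$ it ends its stage above $\varepsilon T_j/2$ with probability tending to one. On the intersection of all these events, $X_{T_0}=pT_0$, and induction shows that $X_{T_j}\ge\varepsilon T_j/2$ for all $j\le J$ and that ruin never occurs. Hence

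$$
\liminf_{K\to\infty}\delta(0)\ge\prod_{j\text{ not coverable}}\Big(1-\frac{a_j}{S_j-\varepsilon}\Big).
$$

Let $\varepsilon\to0$. $\square$

**Proof of Lemma 3.5.** We build the list from its last class to its first. During the construction, $S$ denotes $\eta$ plus the mass placed so far, and $r_i$ the mass placed on line $i$. By the definition of $d_j$, a new class of mass $a$ is coverable in each of these cases:

- it is placed on an XL line $i$, and $a\le qS-r_i$;
- it is placed on an LXL line, and $a<S/\theta$;
- it is the only class of a proportional line, and $a<S/\theta$.

We stop as soon as $S$ reaches $p$, shrinking the class just placed if necessary. Shrinking does not lower the value. A line left empty is then given a class of very small mass at the end of the list, the mass being taken from the first class. Coverability is a strict inequality, so this lowers the value by an arbitrarily small amount at most.

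If some line is LXL, repeatedly placing $a=S/(2\theta)$ on it proves the claim. From now on all lines are XL or proportional.

*Filling.* Let $H$ be a set of $k'$ XL lines. Put $\rho'=1-k'q$ and $Q=S-\sum_{i\in H}r_i$. We claim that, whenever $\rho'T<Q$, finitely many coverable classes on $H$ achieve $S\ge T$.

For $k'=0$ this already holds. Otherwise, while $S<T$, place $a=qS-r_i$ on the line of $H$ with the smallest $r_i$. This leaves $Q$ unchanged, and

$$
a\ge qS-\frac{S-Q}{k'}=\frac{Q-\rho'S}{k'}\ge\frac{\min\{Q,\,Q-\rho'T\}}{k'}>0 ,
$$

so the procedure terminates. Filling preserves the inequalities $r_i\le qS$.

*Approaching $p^*$.* Let $H$ consist of all XL lines. If $\rho\le0$, filling reaches $p$. If $\rho>0$, fill until $S\ge(1-\varepsilon)Q/\rho$, and then place $(1-\varepsilon)S/\theta$ on an unused proportional line. This multiplies $Q$ by at least $1+(1-\varepsilon)^2/(\theta\rho)$.

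Start from $Q=\eta$, perform $l$ such rounds, and fill once more. For small $\varepsilon$ this brings $S$ to $p$ or arbitrarily close to $p^*$, using only coverable classes. This proves (i) when $p<p^*$.

*Proof of (ii).* First reach $S\ge(1-\varepsilon)p^*$ as above. At this point $r_i\le qS$ on every XL line. Now single out one XL line, and let $H$ consist of the other $k-1$. Then $\rho'=\rho+q$ and

$$
Q\ge\rho'S\ge(1-\varepsilon)\rho'p^* .
$$

Repeat the following round: fill $H$ until $S\ge(1-\varepsilon)Q/\rho'$, then place $\varepsilon Q$ on the chosen line. Only this last class can fail to be coverable, and its factor is at least

$$
\frac S{S+\varepsilon Q}\ge\exp\Big(-\frac{\varepsilon\rho'}{1-\varepsilon}\Big).
$$

Each such class multiplies $Q$ by $1+\varepsilon$. It is placed only while $S<p$, which forces $Q<\rho'p/(1-\varepsilon)$. So the number of such classes is at most

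$$
1+\frac{\log\big(p/((1-\varepsilon)^2p^*)\big)}{\log(1+\varepsilon)} .
$$

Letting $\varepsilon\to0$ proves (ii). It also proves (i) when $p=p^*$ and $k\ge1$.

*The case $p=p^*$ and $k=0$.* Here $l\ge2$, since $l=1$ would force $\theta=\eta$. The numbers $\mu_j=(\eta/\theta)(1+1/\theta)^{l-j}$, $1\le j\le l$, sum to one and satisfy $\theta\mu_j=\eta+\sum_{i>j}\mu_i$. Put class $j$ on line $j$ for $j\le l$, and class $l+1$ on line 1, with masses

$$
a_1=\mu_1-(1+2\theta)\varepsilon,\qquad a_2=\mu_2+\varepsilon,\qquad a_j=\mu_j\ \ (3\le j\le l),\qquad a_{l+1}=2\theta\varepsilon .
$$

Then $d_1=(1+\theta)\varepsilon$, $d_2=\theta\varepsilon$, and $d_j=2\theta\varepsilon$ for $3\le j\le l$. The value is therefore at least $\eta/(\eta+2\theta\varepsilon)$, which tends to one as $\varepsilon\to0$. $\square$

## References

Asmussen, S. and Albrecher, H. (2010). *Ruin Probabilities*, 2nd ed. World Scientific.

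Azcue, P. and Muler, N. (2014). *Stochastic Optimization in Insurance: A Dynamic Programming Approach*. Springer.

Boonen, T. J. and Dela Vega, E. J. C. (2025). Optimal dividend, reinsurance and capital-injection strategies for collaborating business lines: the case of excess-of-loss reinsurance. arXiv:2511.11383.

Gromov, A. N. (2011). Reinsurance optimal strategy of a loss excess. *Vestnik Moskovskogo Universiteta, Seriya 1*, no. 4, 17–22.

Hipp, C. and Taksar, M. (2010). Optimal non-proportional reinsurance control. *Insurance: Mathematics and Economics* 47, 246–254.

Hipp, C. and Vogt, M. (2003). Optimal dynamic XL reinsurance. *ASTIN Bulletin* 33, 193–207.

Liang, X., Liang, Z. and Young, V. R. (2020). Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin. arXiv:2007.02547.

Masoumifard, K. and Zokaei, M. (2020). The optimal dynamic reinsurance strategies in multidimensional portfolio. arXiv:2001.01646.

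Schmidli, H. (2001). Optimal proportional reinsurance policies in a dynamic setting. *Scandinavian Actuarial Journal* 2001(1), 55–68.

Schmidli, H. (2008). *Stochastic Control in Insurance*. Springer.
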